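# Bayesian Online Change-point Detection without Restart has Asymptotically Optimal Long-Run Delay under Kullback–Leibler Support

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the original Bayesian Online Change Point Detector (BOCPD), run with a constant hazard $h$ and never restarted. An alarm is raised when the posterior odds of a change since the previous alarm reach a fixed level $A$. The model is any dominated family of i.i.d. laws, parametric or not. The prior is arbitrary, provided that the true laws lie in its Kullback–Leibler support. After any past, we prove a non-asymptotic false-alarm bound, which gives a long-run rate $O(h)$. For a change at a uniformly chosen time of a sufficiently long stationary stretch, the delay is $(1+o(1))\log(1/h)/\mathrm{KL}$ in probability as $h\to0$, which is optimal.

If the pre-change law is not an atom of the prior, more holds on such stretches. The false-alarm rate is at most $(1+o(1))h/A$. When the post-change law is drawn from the prior, BOCPD lags behind any detector with false-alarm rate $O(h)$, even one that knows the pre-change law, by a number of steps that is bounded in probability. No smoothness, entropy or dimension assumption is used.

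## 1. Introduction and related works

We consider the online detection of abrupt changes in a stream whose laws before and after each change are unknown. When both laws are known, the problem is well understood. The rule of Shiryaev (1963) is Bayes optimal, and the repeated Shiryaev–Roberts rule is optimal for a change that follows a long stationary period (Pollak & Tartakovsky, 2009). Mixture versions handle an unknown parametric post-change law (Pollak, 1987). When both laws are unknown, guarantees exist for detectors designed for that purpose: see Lai & Xing (2010), Maillard (2019) and, for nonparametric classes, Saha & Ramdas (2026).

A common choice in practice is instead BOCPD (Fearnhead & Liu, 2007; Adams & MacKay, 2007), the exact filter of a product partition model (Barry & Hartigan, 1992). Alami, Maillard & Féraud (2020) identified its false-alarm rate and detection delay as an open problem. The obstacle is that each weight is a sum over exponentially many segmentations. They analyzed a Bernoulli variant, R-BOCPD, which keeps one term of this sum and restarts after each alarm. Their delay bound involves the squared gap in place of the Kullback–Leibler divergence.

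Here we analyze the unmodified weights, in every dominated i.i.d. model whose prior has the true laws in its Kullback–Leibler support. The sum over segmentations is never expanded. On stationary data, BOCPD loses at most about $h$ nats per step against the true law in the long run, and every alarm spends part of this budget. Moreover, if the true law is not an atom of the prior, predicting changes that do not occur already uses almost the whole budget. Almost nothing is left for being wrong about the current law. On long stretches, BOCPD must therefore behave as if it knew that law.

The closest earlier work known to us, besides Alami et al. (2020), is that of Lai, Liu & Xing (2009), who study a surveillance rule for this Bayesian model in exponential families. We borrow the testing argument of Schwartz (1965), the redundancy approach to predictive consistency of Barron (1998), and the change of measure of Lai (1998). Theorem 4 is a merging statement in the spirit of Blackwell & Dubins (1962). The form of Theorem 6 is inspired by competitive optimality in coding (Cover, 1991). Our general false-alarm guarantees hold for each pre-change law separately, and are not uniform over a class.

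Section 2 gives the setting and Section 3 the algorithm. Section 4 states the guarantees and the key lemmas. Section 5 returns to Bernoulli streams. The proofs are in the appendices.

## 2. Sequential change-point detection setting

Observations take values in a space $\mathcal X$ with a countably generated $\sigma$-field. The model consists of laws $P_\theta$, $\theta\in\Theta$, with jointly measurable densities $p_\theta$ with respect to a $\sigma$-finite measure. Integrals over observations refer to this measure. The prior is $\pi$.

**Notation 1.** For $s\le t$, let
$$p_\theta(s,t]=\prod_{i=s+1}^t p_\theta(x_i),\qquad p_\mu(s,t]=\int p_\theta(s,t]\,\mu(d\theta),\qquad m(s,t]=p_\pi(s,t].$$
The corresponding laws of $n$ observations are $P_\theta^n$, $P_\mu^n$ and $P_\pi^n$. We abbreviate the subscripts $\theta_0,\theta_1$ to $0,1$, and write $\mathcal F_t$ for the information available at time $t$.

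**Definition 1 (Supported and diffuse parameters).** A parameter $\theta$ is *supported* if $\pi\{\theta':\mathrm{KL}(P_\theta\|P_{\theta'})<\epsilon\}>0$ for every $\epsilon>0$. It is *diffuse* if $\pi\{\theta':P_{\theta'}=P_\theta\}=0$.

The *redundancy* $R_\theta(n)=\mathrm{KL}(P_\theta^n\|P_\pi^n)$ is non-decreasing in $n$. Jensen's inequality gives
$$R_\theta(n)\le n\epsilon-\log\pi\{\theta':\mathrm{KL}(P_\theta\|P_{\theta'})<\epsilon\}.$$
Hence $R_\theta(n)=o(n)$ when $\theta$ is supported.

**Performance assessment.** Fix a *history* $x_1,\dots,x_r$ with $r\ge1$. It may contain any number of changes and need not come from the model. It is followed by a *stretch* $(r,r+T]$. A detector is an adapted, possibly randomized, sequence of alarm times.

- **False alarm rate.** Under $\mathbb P_0$, all observations after $r$ are i.i.d. from $P_0$. The rate is $\mathbb E_0N/T$, where $N$ counts the alarms in the stretch.
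- **Detection delay.** Under $\mathbb P_{\theta_1}$, a time $\tau$ is uniform on $\{r,\dots,r+T-1\}$. Observations are i.i.d. from $P_0$ on $(r,\tau]$ and from $P_1$ afterwards. The delay is $\widehat\tau-\tau$, where $\widehat\tau$ is the first alarm after $\tau$. Under $\mathbb P_\pi$, the parameter $\theta_1$ is also drawn from $\pi$, independently of $\tau$.

The classical lower bound (Lai, 1998) takes the following form.

**Theorem 1 (First-order lower bound).** *Let $I=\mathrm{KL}(P_1\|P_0)\in(0,\infty)$ and $J>I$. Consider detectors with false-alarm rate at most $\alpha$, where $\alpha\to0$ and $T/\log(1/\alpha)\to\infty$. Then*
$$\mathbb P_{\theta_1}\{\widehat\tau-\tau\le\log(1/\alpha)/J\}\to0 .$$

## 3. The original Bayesian Online Change Point Detector

### 3.1. Forecaster weights

A *break at $s$* means that a fresh parameter is drawn from $\pi$ between $x_s$ and $x_{s+1}$. A priori, breaks occur independently with probability $h\le1/2$. Put
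$$\lambda=\frac h{1-h},\qquad L=\log\frac1\lambda .$$
The weights of BOCPD are
$$v_{0,t}=m(0,t],\qquad v_{s,t}=\lambda Z_s\,m(s,t]\quad(1\le s<t),\qquad Z_t=\sum_{s<t}v_{s,t}. \tag{1}$$
Up to a common factor and a shift of index, this is the recursion in Algorithm 1 of Alami et al. (2020). The ratio $v_{s,t}/Z_t$ is the posterior probability that the current segment begins at $s+1$. The prior predictive density is $Z_t/(1+\lambda)^{t-1}$. We require of a history only that $0<Z_r<\infty$, so that the posterior is defined.

The posterior law of the current parameter at time $a$ is
$$\mu_a(d\theta)=\frac1{Z_a}\Big(p_\theta(0,a]+\sum_{s=1}^{a-1}\lambda Z_s\,p_\theta(s,a]\Big)\pi(d\theta).$$
Let $Z(s,t]$ denote $Z_{t-s}$ computed from $x_{s+1},\dots,x_t$. Sorting segmentations by their first break in $[a,t)$ gives
$$\sum_{s<a}v_{s,t}=Z_a\,p_{\mu_a}(a,t],\qquad \sum_{s=a}^{t-1}v_{s,t}=\lambda Z_a\sum_{s=a}^{t-1}p_{\mu_a}(a,s]\,Z(s,t]. \tag{2}$$

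### 3.2. Raising alarms without restarting

BOCPD outputs a posterior, to which we apply Shiryaev's threshold rule. Fix $A>0$ and let $\gamma=A/(1+A)$.

> **Algorithm 1: BOCPD with alarms**
>
> Observe $x_1$ and set $b\leftarrow1$. For $t=2,3,\dots$:
> 1. Observe $x_t$ and update the weights by (1).
> 2. Compute $D_t=\sum_{s<b}v_{s,t}$ and $U_t=\sum_{s=b}^{t-1}v_{s,t}$.
> 3. If $U_t\ge AD_t$, raise an alarm and set $b\leftarrow t$.

An alarm leaves all weights untouched. For $A=1$, it is raised when a posterior median of the last break reaches the time of the previous alarm.

## 4. Performance guarantees

Throughout this section, $N$ and $\widehat\tau$ refer to Algorithm 1, and $A$ is fixed.

### 4.1. False alarms and detection after an arbitrary history

**Theorem 2 (False alarms).** *After any history, let the next $T$ observations have any joint law $P$. For every $h\le1/2$ and $c>1$,*
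$$\mathbb EN\le1+\frac{c\lambda T+L+\mathrm{KL}(P\|P_\pi^T)}{\log(1+\gamma(c-1))}.$$
*In particular,*
$$\mathbb E_0N\le\frac e\gamma\,\lambda T+1+L+R_{\theta_0}(T). \tag{3}$$

Thus the long-run rate is at most $e\lambda/\gamma$ for every supported $\theta_0$. Since the history is arbitrary, (3) can be summed over the segments of a piecewise stationary stream, with no condition on spacings or gaps.

**Theorem 3 (Detection).** *Let $\theta_0,\theta_1$ be supported and $0<J<\mathrm{KL}(P_1\|P_0)$. There is a constant $C$ with the following property. Let $w=\lceil CL\rceil$ and $k=\lceil L/J\rceil$. Suppose that a history is followed by at least $w$ i.i.d. observations from $P_0$, ending at time $\tau$, and then by i.i.d. observations from $P_1$. As $h\to0$, with probability tending to one uniformly in the history and in $\tau$,*
$$v_{\tau,\tau+k}>A\sum_{s<\tau-w}v_{s,\tau+k},$$
*and an alarm is raised in $(\tau-w,\tau+k]$.*

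### 4.2. Optimality on long stretches

**Definition 2 (Long stretch).** The stretch is *long* if $h\to0$ and $T=T_h$ satisfies
$$\frac{L+R_{\theta_0}(T)}{hT}\to0 .$$
The history may depend on $h$ in any way.

For supported $\theta_0$, this holds whenever $T_h$ grows fast enough. It includes the classical stationary regime, where $T\to\infty$ first.

**Corollary 1 (First-order optimality).** *Let $\theta_0,\theta_1$ be supported, with $I=\mathrm{KL}(P_1\|P_0)\in(0,\infty)$. On a long stretch, the false-alarm rate is $O(h)$ and $(\widehat\tau-\tau)/\log(1/h)\to1/I$ in $\mathbb P_{\theta_1}$-probability.*

To go beyond first order, fix $K>0$ and set
$$n=\lceil K/h\rceil,\qquad B=\lfloor T/n\rfloor,\qquad \mathcal A=\{r,\,r+n,\,\dots,\,r+(B-1)n\}.$$
The *blocks* are the intervals $(a,a+n]$ with $a\in\mathcal A$. Let
$$d_a=\mathrm{TV}(P_{\mu_a}^n,P_0^n).$$
Let $\Pi_{a,t}$ be BOCPD's posterior probability, at time $t$, of a break in $[a,t)$. Let $\Pi^\circ_{a,t}$ be the same probability for an oracle that is told $\theta_0$ at time $a$. It is obtained by replacing $\mu_a$ in (2) with the point mass at $\theta_0$.

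**Theorem 4 (Equivalence with the oracle).** *Let $\theta_0$ be supported and diffuse, and let the stretch be long. For every fixed $K$,*
$$\frac1B\sum_{a\in\mathcal A}\mathbb E_0d_a\to0. \tag{4}$$
*Moreover, for $a$ uniform on $\mathcal A$,*
$$\max_{a<t\le a+n}|\Pi_{a,t}-\Pi^\circ_{a,t}|\to0\quad\text{in probability.}$$
*This holds both without a change and with a change to $\theta_1\sim\pi$ at a uniform time of $[a,a+n)$.*

**Theorem 5 (False alarm rate).** *Under the assumptions of Theorem 4,*
$$\mathbb E_0N/T\le(1+o(1))\,h/A .$$

The main result compares BOCPD with an arbitrary rival on the same data. The rival may know $\theta_0$, $\pi$, $r$ and $T$.

**Theorem 6 (Optimality up to a bounded lag).** *Under the assumptions of Theorem 4, fix $\kappa>0$. Let a rival have false-alarm rate at most $\kappa h/A$, and let $\widehat\tau'$ be its first alarm after $\tau$. For every integer $j\ge0$ and every measurable $\Theta_1\subset\Theta$,*
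$$\limsup_{h\to0}\ \mathbb P_\pi\{\widehat\tau>\widehat\tau'+j,\ \theta_1\in\Theta_1\}\ \le\ \Psi_j,$$
*where*
$$\Psi_j=\int_{\mathcal X^j}\min\Big\{\kappa\,p_0(0,j],\ \int_{\Theta_1}p_\theta(0,j]\,\pi(d\theta)\Big\}.$$
*The bound does not depend on $h$. It satisfies $\Psi_0\le\kappa$, and $\Psi_j\to0$ as $j\to\infty$.*

**Discussion about the optimality.** The delay grows like $\log(1/h)$, and its lower-order terms depend on the prior. Theorem 6 shows, without computing these terms, that no rival with rate $O(h)$ gains more than $O_{\mathbb P}(1)$ steps. The case $j=0$ is also informative. A rival with one tenth of the nominal rate $h/A$ is strictly faster with limiting probability at most one tenth. These statements average over $\tau$ and $\theta_1$. For a single fixed $\theta_1$, we claim first-order optimality only.

**Remark 1 (Atoms).** Diffuseness cannot be dropped from Theorem 5. If $\pi$ is the point mass at $\theta_0$, then $U_t/D_t=(1+\lambda)^{t-b}-1$. The rate is then asymptotic to $h/\log(1+A)$, which exceeds $h/A$.

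### 4.3. Key elements of the proofs

The first lemma charges each alarm to the log-loss of BOCPD.

**Lemma 1 (Price of an alarm).** *In the setting of Theorem 2, let $(c_t)_{t\ge r}$ be bounded and predictable, with $c_t\ge1$ and $c_r=1$. Assume that $c_t\le c_{t-1}$ unless $t-1$ is an alarm. Then*
$$\mathbb E\sum_{\text{alarms }b\in(r,r+T]}\log(1+\gamma(c_b-1))\ \le\ \lambda\,\mathbb E\sum_{t=r+1}^{r+T}c_t+L+\mathrm{KL}(P\|P_\pi^T).$$

Next, for a block starting at $a$, normalize the two parts of (2):
$$f_t=\frac{p_{\mu_a}(a,t]}{p_0(a,t]},\qquad g_t=\lambda\sum_{s=a}^{t-1}f_s\,\frac{Z(s,t]}{p_0(s,t]},\qquad Y_t=f_t+g_t=\frac{Z_t}{Z_a\,p_0(a,t]}.$$
Define also
$$\varepsilon=\sum_{k=1}^n E_{P_0^k}\log\Big(1+8\lambda\,\frac{Z(0,k]}{p_0(0,k]}\Big).$$

**Lemma 2 (Error of the filter).** *Let $\theta_0$ be supported. For $a\le t\le a+n$,*
$$\mathbb E_0[\log(1+8g_t)\mid\mathcal F_a]\le\varepsilon. \tag{5}$$
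*Furthermore,*
$$\sum_{a\in\mathcal A}\mathbb E_0d_a^2\le B\varepsilon+L+R_{\theta_0}(T). \tag{6}$$

**Lemma 3 (Breaks contribute little under no change).** *If $\theta_0$ is diffuse and $K$ is fixed, then $\varepsilon\to0$ as $h\to0$.*

The segmentations with a break in the block have total mass about $e^K-1$. Lemma 3 shows that they nevertheless add only $o(1)$ to the expected logarithm. This is why the combinatorial sum need not be expanded.

## 5. The Bernoulli case

Take Bernoulli observations and the uniform prior, so that each forecaster is a Laplace predictor. A sequence of length $n$ with $i$ ones has marginal likelihood $1/\big((n+1)\binom ni\big)$. Hence, for all $\theta\in[0,1]$,
$$m(s,t]\ge\frac{p_\theta(s,t]}{t-s+1}. \tag{7}$$
Every parameter is supported and diffuse, and $R_\theta(n)\le\log(n+1)$. A stretch is long as soon as $hT/\log(1/h)\to\infty$. For $\Theta_1=\{\theta:|\theta-\theta_0|\ge\Delta\}$, splitting the integral according to whether the empirical mean is within $\Delta/2$ of $\theta_0$ gives, by Hoeffding's inequality,
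$$\Psi_j\le(2\kappa+1)\,e^{-j\Delta^2/2}.$$

We can also treat the fixed-confidence criterion of Alami et al. (2020).

**Proposition 1 (Fixed confidence).** *Let $A=1$, and consider any piecewise stationary Bernoulli stream of length $T$. With probability at least $1-8\lambda T^3(1+L)$, the first segment contains no alarm and every other segment contains at most two.*

Choose $h$ so that $8\lambda T^3(1+L)=\delta$. Let $\delta\to0$ with $\log T=o(\log(1/\delta))$, and let the first change-point satisfy $\tau/\log(1/\delta)\to\infty$. Then $L\sim\log(1/\delta)$. By Theorem 3 and Proposition 1, this change is detected with probability tending to one within
$$(1+o(1))\,\frac{\log(1/\delta)}{\mathrm{KL}(P_1\|P_0)}$$
steps, provided that the divergence is finite and the new segment lasts that long. This is the constant in the lower bound of Lai & Xing (2010), with no loss from Pinsker's inequality.

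The same conclusion holds for the first time at which $\arg\max_s v_{s,t}$ leaves the initial forecaster. This time cannot precede the first alarm, and Theorem 3 gives $v_{\tau,\tau+k}>v_{0,\tau+k}$.

## 6. Conclusion and future work

On long stationary stretches, BOCPD needs neither simplified weights nor restarts. Kullback–Leibler support alone makes it first-order optimal. If the pre-change law is also diffuse, BOCPD stays within a stochastically bounded lag of every comparable detector that knows this law, for changes drawn from the prior.

Two questions remain. Theorems 4–6 require stretches much longer than $1/h$, and regular parametric models may allow shorter ones. Theorems 3–6 also use independence within segments, and it would be useful to extend them to dependent data.

## References

Adams, R. P. and MacKay, D. J. C. Bayesian online changepoint detection. arXiv:0710.3742, 2007.

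Alami, R., Maillard, O., and Féraud, R. Restarted Bayesian online change-point detector achieves optimal detection delay. *ICML*, 2020.

Barron, A. R. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics 6*, 1998.

Barry, D. and Hartigan, J. A. Product partition models for change point problems. *Ann. Statist.*, 20, 1992.

Blackwell, D. and Dubins, L. Merging of opinions with increasing information. *Ann. Math. Statist.*, 33, 1962.

Cover, T. M. On the competitive optimality of Huffman codes. *IEEE Trans. Inf. Theory*, 37, 1991.

Fearnhead, P. and Liu, Z. On-line inference for multiple changepoint problems. *J. R. Stat. Soc. B*, 69, 2007.

Lai, T. L. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inf. Theory*, 44, 1998.

Lai, T. L., Liu, T., and Xing, H. A Bayesian approach to sequential surveillance in exponential families. *Comm. Statist. Theory Methods*, 38, 2009.

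Lai, T. L. and Xing, H. Sequential change-point detection when the pre- and post-change parameters are unknown. *Sequential Analysis*, 29, 2010.

Maillard, O.-A. Sequential change-point detection: Laplace concentration of scan statistics and non-asymptotic delay bounds. *ALT*, 2019.

Pollak, M. Average run lengths of an optimal method of detecting a change in distribution. *Ann. Statist.*, 15, 1987.

Pollak, M. and Tartakovsky, A. G. Optimality properties of the Shiryaev–Roberts procedure. *Statistica Sinica*, 19, 2009.

Saha, A. and Ramdas, A. Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322, 2026.

Schwartz, L. On Bayes procedures. *Z. Wahrsch. Verw. Gebiete*, 4, 1965.

Shiryaev, A. N. On optimum methods in quickest detection problems. *Theory Probab. Appl.*, 8, 1963.

## Appendix A. Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Assume $\mathrm{KL}(P\|P_\pi^T)<\infty$, and let $q(r,t]$ be the marginal densities of $P$. Set $W_r=1$ and, for $t>r$,
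$$W_t=\frac{D_t+c_tU_t}{Z_r\,q(r,t]}\ \prod_{i=r+1}^t\frac1{1+c_i\lambda}\ \prod_{\text{alarms }b\in(r,t)}\big(1+\gamma(c_b-1)\big).$$

We show that $W$ is a supermartingale. Let $b$ be the value held by Algorithm 1 at the start of step $t$. Put $D^-=\sum_{s<b}v_{s,t-1}$ and $U^-=Z_{t-1}-D^-$. Integrating over $x_t$ gives $\int D_t=D^-$ and $\int U_t=U^-+\lambda Z_{t-1}$. Since $c_t\ge1$,
$$\int(D_t+c_tU_t)\le(1+c_t\lambda)(D^-+c_tU^-).$$
There are three cases.

- If $t=r+1$, then $c_t=1$ or $U^-=0$, so $D^-+c_tU^-=Z_r$.
- If $t-1>r$ is not an alarm, then $D^-+c_tU^-\le D_{t-1}+c_{t-1}U_{t-1}$.
- If $t-1>r$ is an alarm, then $U^-=0$ and $U_{t-1}\ge\gamma Z_{t-1}$. Hence
$$D^-+c_tU^-=Z_{t-1}\le\frac{D_{t-1}+c_{t-1}U_{t-1}}{1+\gamma(c_{t-1}-1)}.$$

In each case $\mathbb E[W_t\mid\mathcal F_{t-1}]\le W_{t-1}$. By Jensen's inequality, $\mathbb E\log W_{r+T}\le0$.

At $t=r+T$ we have $D_t+c_tU_t\ge Z_t$, with the extra factor $1+\gamma(c_t-1)$ if $t$ is an alarm. Also $Z_t\ge v_{r,t}=\lambda Z_r\,m(r,t]$. Substituting these bounds proves the lemma. ∎

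**Proof of Theorem 2.** Apply Lemma 1 with $c_t=1$ up to and including the first alarm after $r$, and $c_t=c$ afterwards. For (3), take $c=e/\gamma$, so that $1+\gamma(c-1)\ge e$. ∎

## Appendix B. First-order delay

**Proof of Theorem 1.** Let $I<J'<J$ and $k=\lfloor\log(1/\alpha)/J\rfloor$. Let $E_\tau$ be the event of an alarm in $(\tau,\tau+k]$. Given $\tau$, a change of measure bounds its probability by
$$e^{J'k}\,\mathbb P_0(E_\tau)+P_1^k\{p_1(0,k]>e^{J'k}p_0(0,k]\}.$$
The second term vanishes by the law of large numbers. For the first, $\sum_{\tau\le r+T-k}\mathbb P_0(E_\tau)\le k\alpha T$ and $k\alpha e^{J'k}\to0$. The remaining values of $\tau$ have probability at most $k/T\to0$. ∎

**Proof of Theorem 3.** By the Donsker–Varadhan formula, there are a bounded function $\phi$ and $\epsilon>0$ such that
$$\int e^\phi dP_0=1,\qquad\int\phi\,dP_1=J+5\epsilon .$$
Put $\omega=\epsilon^2/(6\sup e^{2\phi})$ and $C=(3+\epsilon/J)/\omega$. Let $a=\tau-w$ and $t=\tau+k$, and condition on $\mathcal F_a$.

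Call $\theta$ *near* if $\int e^\phi dP_\theta\le1+\epsilon$, and *far* otherwise. Split accordingly
$$\sum_{s<a}v_{s,t}=Z_a\int p_\theta(a,t]\,\mu_a(d\theta)=V_{\rm near}+V_{\rm far}.$$
Below, "w.h.p." means with probability tending to one, at a rate that does not depend on $\mu_a$.

For supported $\theta$, we have $E_{P_\theta^n}\big(\log(p_\theta(0,n]/m(0,n])\big)_+\le R_\theta(n)+1=o(n)$. Markov's inequality and the law of large numbers therefore give, w.h.p.,
$$m(a,\tau]\ge e^{-\omega w}p_0(a,\tau],\qquad m(\tau,t]\ge e^{-\epsilon k}p_1(\tau,t],\qquad \Phi:=\sum_{i=\tau+1}^t\phi(x_i)\ge(J+4\epsilon)k .$$

*Near parameters.* Since $Z_a\,p_{\mu_a}(a,\tau]\le Z_\tau$,
$$\mathbb E\Big[\frac{V_{\rm near}\,e^{\Phi}}{Z_\tau\,p_1(\tau,t]}\,\Big|\,\mathcal F_\tau\Big]\le(1+\epsilon)^k .$$
So this ratio is at most $e^{2\epsilon k}$ w.h.p. As $v_{\tau,t}=\lambda Z_\tau m(\tau,t]$, we obtain w.h.p.
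$$V_{\rm near}/v_{\tau,t}\le e^{L-Jk-\epsilon k}\le e^{-\epsilon k}.$$

*Far parameters.* The event $G=\{\sum_{i=a+1}^\tau e^{\phi(x_i)}\le(1+\epsilon/2)w\}$ holds w.h.p. For far $\theta$, Hoeffding's inequality gives $P_\theta^w(G)\le e^{-3\omega w}$. Thus
$$\mathbb E\Big[\frac{\mathbb I_G\,V_{\rm far}}{Z_a\,p_0(a,\tau]\,p_1(\tau,t]}\Big]\le e^{-3\omega w},$$
and this ratio is at most $e^{-2\omega w}$ w.h.p. As $v_{\tau,t}\ge\lambda^2Z_a\,m(a,\tau]\,m(\tau,t]$, we obtain w.h.p.
$$V_{\rm far}/v_{\tau,t}\le e^{2L-\omega w+\epsilon k}\le e^{\epsilon-L}.$$

Both bounds vanish, which proves the stated inequality. If there is no alarm in $(a,t)$, then $b\le a$ at step $t$. The inequality then gives $U_t\ge v_{\tau,t}>AD_t$, so $t$ is an alarm. ∎

**Proof of Corollary 1.** The rate is $O(h)$ by (3), so Theorem 1 gives the lower bound on the delay. The probability that $\tau<r+w$, or that an alarm falls in $(\tau-w,\tau]$, is at most $w(1+\mathbb E_0N)/T\to0$. Theorem 3 then gives the upper bound. ∎

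## Appendix C. Equivalence with the oracle

We use Ville's inequality in the following form. Let $\Lambda$ be a finite measure on sequences, with marginal densities $u_t$. Let $P$ be a law with marginal densities $q_t$. Then $u_t/q_t$ is a non-negative $P$-supermartingale, so
$$P\{\max_t u_t/q_t\ge y\}\le\text{mass}(\Lambda)/y. \tag{V}$$

**Proof of Lemma 2.** The map $y\mapsto\log(1+y)$ is subadditive, concave and increasing. Given $\mathcal F_a$, the variable $f_s$ has mean at most one and is independent of $Z(s,t]/p_0(s,t]$. Subadditivity over $s$, followed by Jensen's inequality in $f_s$, gives (5).

For $f,g\ge0$ we have $f+g\le\max(f,1/8)(1+8g)$. Since $\log f\le2(\sqrt f-1)$ and $\log(1/8)<-2$,
$$\log(f+g)\le2(\sqrt f-1)+\log(1+8g). \tag{8}$$
The quantity $2-2\,\mathbb E_0[\sqrt{f_{a+n}}\mid\mathcal F_a]$ is the squared Hellinger distance between $P_{\mu_a}^n$ and $P_0^n$, so it is at least $d_a^2$. At the end of a block, the right side of (8) therefore has mean at most $\varepsilon-\mathbb E_0d_a^2$.

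Summed over the blocks, the left sides telescope to
$$\log\frac{Z_{r+Bn}}{Z_r\,p_0(r,r+Bn]}\ \ge\ -L+\log\frac{m(r,r+Bn]}{p_0(r,r+Bn]}.$$
The last expression has mean at least $-L-R_{\theta_0}(T)$. This proves (6). ∎

**Proof of Lemma 3.** Let $(S_i)_{i\ge1}$ enumerate an algebra that generates the $\sigma$-field. Let $G_\ell\subset\mathcal X^\ell$ be the event that, for some $i\le\ell$, the empirical frequency of $S_i$ differs from $P_0(S_i)$ by more than $\ell^{-1/4}$. Then
$$P_0^\ell(G_\ell)\le2\ell e^{-2\sqrt\ell},\qquad P_\pi^\ell(G_\ell^c)\to0\quad(\ell\to\infty). \tag{9}$$
The first bound is Hoeffding's. The second follows by dominated convergence, because $P_\theta^\ell(G_\ell)\to1$ whenever $P_\theta\ne P_0$, and $\theta_0$ is diffuse.

Take $\ell=\lceil L^2\rceil$ and write $\zeta_k=Z(0,k]/p_0(0,k]$. For $k\le n$, its mean is at most $\Gamma:=(1+\lambda)^n=O(1)$. The terms of $\varepsilon$ with $k<\ell$ therefore total at most $8\lambda\ell\Gamma\to0$.

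For $\ell\le k\le n$, split according to whether the first $\ell$ observations lie in $G_\ell$. Under the prior, a break occurs among these observations with probability at most $h\ell$. Using $\log(1+y)\le y$,
$$E_{P_0^k}\big[\mathbb I_{G_\ell^c}\log(1+8\lambda\zeta_k)\big]\le8\lambda\int_{G_\ell^c}Z(0,k]\le8\lambda\Gamma\big(P_\pi^\ell(G_\ell^c)+h\ell\big)=o(\lambda).$$
Using $\log(1+y)\le\sqrt y$ and the Cauchy–Schwarz inequality,
$$E_{P_0^k}\big[\mathbb I_{G_\ell}\log(1+8\lambda\zeta_k)\big]\le\sqrt{8\lambda\Gamma\cdot2\ell\lambda^2}=o(\lambda).$$
Both bounds are uniform in $k$, and there are $O(1/\lambda)$ terms. ∎

**Proof of Theorem 4.** On a long stretch, $hT\to\infty$ and $B\sim hT/K$. Dividing (6) by $B$, then using Lemma 3 and the Cauchy–Schwarz inequality, gives (4).

Condition on $\mathcal F_a$. Let $Q$ be the joint law, under BOCPD's model, of the breaks in $[a,a+n)$ and of the block's observations. Let $Q^\circ$ be the same law with initial parameter $\theta_0$. They differ only through the observations before the first break, so $|Q-Q^\circ|$ has mass at most $2d_a$.

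Let $u_t$ and $q_t^\circ$ be the densities of $x_{a+1},\dots,x_t$ under $|Q-Q^\circ|$ and $Q^\circ$. Split the density of these observations under $Q$ as $y+z$, according to whether or not there is a break in $[a,t)$. Split $q_t^\circ=y^\circ+z^\circ$ in the same way. Then
$$q_t^\circ\,|\Pi^\circ_{a,t}-\Pi_{a,t}|=\big|(y^\circ-y)(1-\Pi_{a,t})-(z^\circ-z)\Pi_{a,t}\big|\le u_t .$$
By (V), $Q^\circ\{\max_t|\Pi_{a,t}-\Pi_{a,t}^\circ|\ge\eta\}\le2d_a/\eta$ for every $\eta>0$.

The two data laws in the statement are $Q^\circ$ conditioned on no break and on exactly one break. These events have probabilities tending to $e^{-K}$ and $Ke^{-K}$. The claim follows from (4). ∎

## Appendix D. Proof of Theorem 5

Fix $K>0$, $\eta\in(0,1)$ and $c>1$. In the block starting at $a$, let $\xi_a$ be the first $t\in[a,a+n]$ such that
$$f_t<1-\eta\qquad\text{or}\qquad\lambda\sum_{s=a}^tY_s>(1+3\eta)K,$$
with $\xi_a=\infty$ if there is none.

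*Step 1: most blocks have $\xi_a=\infty$.* Applying (V) to $|P_{\mu_a}^n-P_0^n|$ gives
$$\mathbb P_0\{\max_t|f_t-1|>\eta\}\le2\,\mathbb E_0d_a/\eta .$$
Applying it to the measure with density $Z_{a+n}/Z_a$ gives $\mathbb P_0\{\max_tY_t>y\}\le(1+\lambda)^n/y$. For $g\ge0$,
$$\min(g,y)\le C_y\log(1+8g),\qquad C_y=y/\log(1+8y). \tag{10}$$
So (5) and Markov's inequality yield
$$\mathbb P_0\Big\{\lambda\sum_{t=a}^{a+n}g_t>\eta K\Big\}\le\frac{(1+\lambda)^n}y+\frac{C_y\lambda(n+1)\varepsilon}{\eta K}.$$
Let $h\to0$ and then $y\to\infty$. Since $\lambda(n+1)\to K$, these bounds and (4) show that
$$\beta:=\frac1B\sum_{a\in\mathcal A}\mathbb P_0\{\xi_a<\infty\}\to0 .$$

*Step 2: classifying alarms.* Treat the leftover interval $(r+Bn,r+T]$ as one more block, with $\xi_a=a$. In each block, set aside the first alarm, and the first alarm at or after $\xi_a$. This removes at most $2(B+1)$ alarms. Every remaining alarm $b$ has its predecessor $b'$ in the same block. It is either *early*, meaning $b<\xi_a$, or *late*, meaning $b'\ge\xi_a$.

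*Step 3: early alarms.* At an early alarm, $D_b\ge Z_a\,p_0(a,b]\,f_b$ by (2). The alarm condition then gives
$$A(1-\eta)\le\frac{U_b}{Z_a\,p_0(a,b]}=\sum_{s=b'}^{b-1}\lambda Y_s\,\frac{m(s,b]}{p_0(s,b]}.$$
Let $b(s)$ be the first alarm after $s$, capped at $a+n$. Summing over the early alarms of the block,
$$A(1-\eta)\,\#\{\text{early}\}\le\sum_{s=a}^{a+n-1}\mathbb I\{s<\xi_a\}\,\lambda Y_s\,\frac{m(s,b(s)]}{p_0(s,b(s)]}.$$
By optional stopping, the last ratio has mean at most one given $\mathcal F_s$. By the definition of $\xi_a$, the right side therefore has mean at most $(1+3\eta)K$.

*Step 4: late alarms.* Set $c_t=c$ if the block containing $t$ has an alarm in $[\xi_a,t-1]$, and $c_t=1$ otherwise. This sequence is predictable and increases only right after an alarm. It equals $c$ at every late alarm. Lemma 1 gives, over the whole stretch,
$$\mathbb E_0\#\{\text{late}\}\cdot\log(1+\gamma(c-1))\le\lambda T+c\lambda n(B\beta+1)+L+R_{\theta_0}(T)=(1+o(1))hT .$$

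Since $B\le hT/K$, the three counts add up to
$$\limsup_{h\to0}\frac{\mathbb E_0N}{hT}\le\frac2K+\frac{1+3\eta}{A(1-\eta)}+\frac1{\log(1+\gamma(c-1))}.$$
Let $K,c\to\infty$ and $\eta\to0$. ∎

## Appendix E. Proof of Theorem 6

We have $\Psi_0=\min\{\kappa,\pi(\Theta_1)\}$. By (9), $\Psi_j\le\kappa P_0^j(G_j)+P_\pi^j(G_j^c)\to0$.

Fix $j$. Let $G\subset\mathcal X^j$ be the set where $\int_{\Theta_1}p_\theta(0,j]\,\pi(d\theta)>\kappa p_0(0,j]$. Then
$$\Psi_j=\kappa P_0^j(G)+\int_{\Theta_1}P_\theta^j(G^c)\,\pi(d\theta). \tag{11}$$
Fix $K>0$, and include the rival's randomization in $\mathcal F_r$.

*Step 1: reduction to one block.* With probability tending to one, $\tau\in[a,a+n)$ for some $a\in\mathcal A$. Up to $\tau$ the data follow $\mathbb P_0$. By (3), the probability that either detector raises an alarm in $(a,\tau]$ is at most
$$\frac nT\Big(\mathbb E_0N+\frac{\kappa hT}A\Big)\le K\Big(\frac e\gamma+\frac\kappa A\Big)+o(1). \tag{12}$$
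Let $\rho$ be the rival's first alarm after $a$, and let
$$\sigma=\min\Big\{t>a:\ \sum_{s=a}^{t-1}v_{s,t}\ge A\sum_{s<a}v_{s,t}\Big\}.$$
Until BOCPD's first alarm after $a$, we have $b\le a$. That alarm therefore comes no later than $\sigma$.

Outside the event in (12), it follows that $\widehat\tau\le\sigma$ and $\widehat\tau'=\rho$. Hence $\widehat\tau>\widehat\tau'+j$ implies one of the events
$$F_1=\{\sigma>a+n\},\qquad F_2=\{\tau<\rho,\ \ \rho+j<\sigma\le a+n\}.$$

Let $H=\{(x_{\rho+1},\dots,x_{\rho+j})\in G\}$. On $\{\tau<\rho<\infty\}$, these observations are i.i.d. from $P_1$ given $\tau$, $\theta_1$ and $\mathcal F_\rho$. So
$$\mathbb P_\pi\{F_2\cap H^c,\ \theta_1\in\Theta_1\}\le\int_{\Theta_1}P_\theta^j(G^c)\,\pi(d\theta). \tag{13}$$
It remains to bound the probabilities of $F_1$ and $F_2\cap H$.

*Step 2: passing to BOCPD's own model.* Condition on $\mathcal F_a$. Given $\tau$, the block has law $P_0^{\tau-a}\otimes P_\pi^{a+n-\tau}$. This is within $d_a$ in total variation of
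$$\widetilde P_\tau=P_{\mu_a}^{\tau-a}\otimes P_\pi^{a+n-\tau}.$$
By (2) and the inequality $Z(\tau,t]\ge m(\tau,t]$, we have for $a<t<\sigma$
$$\lambda\sum_{\tau=a}^{t-1}p_{\mu_a}(a,\tau]\,m(\tau,t]\le A\,p_{\mu_a}(a,t]. \tag{14}$$

*Step 3: the event $F_1$.* Let $u$ be the left side of (14) at $t=a+n$. Then
$$\lambda\sum_\tau\widetilde P_\tau(F_1)\le\int\min\{u,\,A\,p_{\mu_a}(a,a+n]\}\le Ad_a+\mathbb E_0[\min(g_{a+n},A)\mid\mathcal F_a].$$
By (5) and (10), this is at most $Ad_a+C_A\varepsilon$.

*Step 4: the event $F_2\cap H$.* For $a<t\le a+n$, the events $E_t=\{\rho+j=t<\sigma\}\cap H$ are disjoint, and $E_t\in\mathcal F_t$. Also $F_2\cap H\subset\bigcup_{t>\tau}E_t$. Integrating (14) over each $E_t$ and summing over $t$ gives
$$\lambda\sum_\tau\widetilde P_\tau(F_2\cap H)\le A\,P_{\mu_a}^n\Big(\bigcup_tE_t\Big)\le Ad_a+A\,\mathbb P_0\{\rho\le a+n\mid\mathcal F_a\}\,P_0^j(G).$$

*Step 5: summing over blocks.* The rival's false-alarm constraint gives $\sum_{a\in\mathcal A}\mathbb P_0\{\rho\le a+n\}\le\kappa hT/A$. Since $h\le\lambda$,
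$$\mathbb P_\pi\{F_1\cup(F_2\cap H)\}\le\kappa P_0^j(G)+\frac1T\sum_{a\in\mathcal A}\Big(n+\frac{2A}\lambda\Big)\mathbb E_0d_a+\frac{BC_A\varepsilon}{\lambda T}.$$
We have $Bn\le T$ and $B/(\lambda T)\le1/K$. The last two terms thus vanish by (4) and Lemma 3.

Together with (11), (12) and (13), this bounds the limit superior by $\Psi_j+K(e/\gamma+\kappa/A)$. Let $K\to0$. ∎

## Appendix F. Proof of Proposition 1

We may assume $\lambda T\le1$, since otherwise the claim is empty. Then $(1+\lambda)^n-1\le2\lambda n$ for $n\le T$. Consider a segment $(\tau,\tau+n]$ with parameter $\theta$.

*First segment.* Apply (V) to the measure with density $Z_n-m(0,n]$. Its mass is at most $2\lambda n$, and its marginal densities dominate $U_t$ up to the first alarm. Up to that alarm, $D_t=m(0,t]\ge p_\theta(0,t]/(n+1)$ by (7). An alarm therefore has probability at most $2\lambda n(n+1)$.

*Later segments.* Suppose that the segment contains two alarms, and let $b'<b$ be the first two. Put
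$$M=\max_{\tau\le s<b}\frac{m(s,b]}{p_\theta(s,b]},$$
with $M=0$ if there are fewer than two alarms. By (V) and a union bound over $s$, $\mathbb P\{M\ge y\}\le n/y$.

The alarm at $b$ means that $\sum_{s=b'}^{b-1}v_{s,b}\ge Z_b/2$. Within the segment and up to the next alarm, (7) then gives
$$D_t\ge\sum_{s=b'}^{b-1}v_{s,b}\,\frac{m(s,t]}{m(s,b]}\ge\frac{Z_b\,p_\theta(b,t]}{2(n+1)M}.$$
Given $\mathcal F_b$, apply (V) to the measure with density $\sum_{s\ge b}v_{s,\tau+n}/Z_b$. Its mass is at most $2\lambda n$, and its marginal densities dominate $U_t/Z_b$ up to the next alarm. A third alarm thus has probability at most
$$\mathbb E\min\{1,\,4\lambda n(n+1)M\}\le\int_0^1\min\Big\{1,\frac{8\lambda n^3}z\Big\}dz\le8\lambda n^3(1+L).$$

This also dominates the bound for the first segment. The cubes of the segment lengths sum to at most $T^3$, which completes the proof. ∎
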